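# A Short Proof of Norm Convergence for an Iterative Method for Generalized Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Takahashi and Takahashi seeks a fixed point of a nonexpansive mapping in Hilbert space that also solves a generalized equilibrium problem with an inverse strongly monotone mapping. Zhang and Wang showed that, when such a point exists and the usual assumptions on the bifunction and the parameters hold, the algorithm converges strongly with no condition on the differences of consecutive step sizes. We give a short proof of their theorem from one monotonicity inequality and one weak compactness argument. It needs no averaged mappings, no preliminary bound on the iterates, no division into cases, and no auxiliary lemma on real sequences.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$. Given $F:C\times C\to\mathbb R$ and $A:C\to\mathcal H$, the generalized equilibrium problem asks for $p\in C$ such that

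$$F(p,y)+\langle Ap,y-p\rangle\ge 0,\quad \forall y\in C. \tag{1}$$

Write $\mathrm{EP}(F;A)$ for its solution set and $\mathrm{Fix}(S)$ for the fixed point set of a mapping $S:C\to C$. We look for a point of

$$\Omega:=\mathrm{Fix}(S)\cap \mathrm{EP}(F;A), \tag{2}$$

assuming that $F$ satisfies (A1)–(A4) below, $A$ is $\nu$-inverse strongly monotone, $S$ is nonexpansive, and $\Omega\neq\emptyset$.

The algorithm of Takahashi and Takahashi [1] starts from $u,x_0\in C$ and determines $z_n,x_{n+1}\in C$ by

$$\begin{gathered}F(z_n,y)+\langle Ax_n,y-z_n\rangle+\frac1{\lambda_n}\langle y-z_n,z_n-x_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)S[\alpha_nu+(1-\alpha_n)z_n].\end{gathered} \tag{3}$$

They obtained strong convergence under the conditions

$$\begin{gathered}0<a\le\lambda_n\le b<2\nu,\qquad 0<c\le\beta_n\le d<1,\\ \alpha_n\in[0,1],\qquad \alpha_n\to0,\qquad \sum_{n=0}^\infty\alpha_n=\infty,\end{gathered} \tag{4}$$

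together with $|\lambda_n-\lambda_{n+1}|\to0$. Zhang and Wang [2, Theorem 6] proved that (4) alone suffices. Their proof uses the calculus of averaged mappings and a comparison between different step sizes. It then bounds the iterates and, following Maingé [3], treats two cases according to whether the error eventually decreases.

Shorter endings are known for related algorithms. Saejung and Yotkaew [4] moved the two cases into a lemma on real sequences. With that lemma, Khatibzadeh and Mohebbi [5, Theorem 2.3] gave a brief proof for Halpern's iteration with a demiclosed, strongly quasi-nonexpansive sequence of mappings. Like Saejung [6], they work with distances to the anchor $u$ in place of inner products, and we borrow this device. We also borrow the idea of keeping the negative residual terms inside the perturbation term of the error recursion. It comes from work on split problems and, to our recollection, is used in [7, 8].

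This paper shortens the whole proof, including the part that precedes the ending. When the two devices are combined, every index at which the desired error estimate fails comes with both a bound on the iterate and small residuals. Infinitely many such indices would produce a point of $\Omega$ closer to $u$ than the nearest one. Moreover, both facts that this argument requires of the equilibrium step follow from a single inequality. The convergence theorem is due to Zhang and Wang, and our contribution is its proof.

## 2. Preliminaries and Notations

The arrows $\to$ and $\rightharpoonup$ indicate norm and weak convergence, and $P_Ku$ is the point of a nonempty closed convex set $K$ nearest to $u$. We use the identity

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\bigl(\|y\|^2-t\|x-y\|^2\bigr). \tag{5}$$

We also use the basic facts on weak convergence: bounded sequences have weakly convergent subsequences, $C$ is weakly closed, the norm is weakly lower semicontinuous, and $\langle v_n,w_n\rangle\to\langle v,w\rangle$ whenever $v_n\to v$ and $w_n\rightharpoonup w$.

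The standing assumptions on $S$ and $A$ mean that $\nu>0$ and, for all $x,y\in C$,

$$\|Sx-Sy\|\le\|x-y\|,\qquad \langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2 .$$

Those on $F$ are that, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Algorithm (3) is well defined by a theorem of Blum and Oettli [9]: under (A1)–(A4), for every $v\in\mathcal H$ and $\lambda>0$, some $z\in C$ satisfies $F(z,y)+\lambda^{-1}\langle y-z,z-v\rangle\ge0$ for all $y\in C$. This $z$ is unique, since testing two solutions $z,z'$ against each other and adding gives $\|z-z'\|^2\le0$.

Taking $v=x-\lambda Ax$ with $x\in C$, we define $T_\lambda x$ as the unique $z\in C$ such that

$$F(z,y)+\Bigl\langle Ax-\frac{x-z}{\lambda},\,y-z\Bigr\rangle\ge0,\quad\forall y\in C. \tag{6}$$

This definition is our only use of [9]. For $z=x$, (6) becomes (1), so $\mathrm{Fix}(T_\lambda)=\mathrm{EP}(F;A)$ for every $\lambda>0$.

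## 3. Algorithm and Its Convergence

All that we need to know about $T_\lambda$ comes from part (a) of the first lemma.

**Lemma 1.** *Let $x\in C$, $\lambda>0$, $z=T_\lambda x$, and $e=x-z$.*

(a) *If $x'\in C$, $\mu>0$, $z'=T_\mu x'$, and $e'=x'-z'$, then*

$$\Bigl\langle \frac e\lambda-\frac{e'}\mu,\,z-z'\Bigr\rangle\ge-\frac1{4\nu}\|e-e'\|^2. \tag{7}$$

(b) *If $p\in\mathrm{EP}(F;A)$, then*

$$\|z-p\|^2\le\|x-p\|^2-\Bigl(1-\frac\lambda{2\nu}\Bigr)\|x-z\|^2. \tag{8}$$

*Proof.* (a) Put $g=Ax-Ax'$. Add (6) for $z$, tested at $y=z'$, to (6) for $z'$, tested at $y=z$. By (A2), the left side of (7) is at least

$$\langle g,z-z'\rangle=\langle g,x-x'\rangle-\langle g,e-e'\rangle\ge\nu\|g\|^2-\|g\|\,\|e-e'\|\ge-\frac1{4\nu}\|e-e'\|^2 .$$

(b) For $x'=p$ we have $z'=p$ and $e'=0$, so (7) gives $2\langle e,z-p\rangle\ge-\frac{\lambda}{2\nu}\|e\|^2$. Insert this in $\|x-p\|^2=\|z-p\|^2+\|e\|^2+2\langle e,z-p\rangle$. □

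In particular, $P_\Omega u$ is well defined. Indeed, for $R=S$ or $R=T_\nu$, a point $p\in C$ is fixed by $R$ if and only if $\|Rx-p\|^2\le\|x-p\|^2$ for all $x\in C$ (for "if", take $x=p$). These constraints are affine in $p$, so $\Omega$ is closed and convex.

In terms of $T_\lambda$, algorithm (3) reads

$$z_n=T_{\lambda_n}x_n,\qquad y_n=\alpha_nu+(1-\alpha_n)z_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)Sy_n. \tag{9}$$

**Theorem 2** (Zhang and Wang [2]). *Suppose that $F$ satisfies (A1)–(A4), $A:C\to\mathcal H$ is $\nu$-inverse strongly monotone, $S:C\to C$ is nonexpansive, and $\Omega\ne\emptyset$. Under (4), for any $u,x_0\in C$, the iterates $x_n$ of (9) converge in norm to $P_\Omega u$.*

The proof uses one more lemma, which identifies weak limits.

**Lemma 3.** *Let $(x_n)$ and $(y_n)$ be any sequences in $C$, let $0<\lambda_n<2\nu$, and put $z_n=T_{\lambda_n}x_n$. If $z_n\rightharpoonup w$ and*

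$$\frac{x_n-z_n}{\lambda_n}\to0,\qquad x_n-Sy_n\to0,\qquad y_n-z_n\to0, \tag{10}$$

*then $w\in\Omega$.*

*Proof.* We have $w\in C$ and $x_n-z_n\to0$. Apply (7) with $(x,\lambda)=(x_n,\lambda_n)$ and $(x',\mu)=(w,\nu)$, so that $e'=w-T_\nu w$. Since $z_n-T_\nu w\rightharpoonup e'$, passing to the limit gives

$$-\frac1\nu\|e'\|^2\ge-\frac1{4\nu}\|e'\|^2 .$$

Thus $e'=0$, that is, $w\in\mathrm{EP}(F;A)$. Next, $y_n-Sy_n\to0$, and both $y_n$ and $Sy_n$ tend weakly to $w$. Hence

$$\begin{aligned}0&\le\|y_n-w\|^2-\|Sy_n-Sw\|^2\\&=\bigl\langle (y_n-Sy_n)-(w-Sw),\;y_n+Sy_n-w-Sw\bigr\rangle\longrightarrow-\|w-Sw\|^2,\end{aligned}$$

and so $Sw=w$. □

*Proof of Theorem 2.* Put $p=P_\Omega u$, $D=\|u-p\|$, $s_n=\|x_n-p\|^2$, and $\gamma_n=\alpha_n(1-\beta_n)$. From (5), the bound $\|Sy_n-p\|\le\|y_n-p\|$, and (8),

$$\begin{aligned}s_{n+1}&\le\beta_ns_n+(1-\beta_n)\bigl(\|y_n-p\|^2-\beta_n\|x_n-Sy_n\|^2\bigr),\\ \|y_n-p\|^2&=\alpha_nD^2+(1-\alpha_n)\bigl(\|z_n-p\|^2-\alpha_n\|u-z_n\|^2\bigr),\\ \|z_n-p\|^2&\le s_n-\Bigl(1-\frac{\lambda_n}{2\nu}\Bigr)\|x_n-z_n\|^2 .\end{aligned}$$

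Substituting each line into the one above it gives

$$s_{n+1}\le(1-\gamma_n)s_n+(1-\beta_n)(\alpha_nD^2-r_n), \tag{11}$$

where $r_n$ is the sum of three nonnegative terms:

$$r_n=\alpha_n(1-\alpha_n)\|u-z_n\|^2+(1-\alpha_n)\Bigl(1-\frac{\lambda_n}{2\nu}\Bigr)\|x_n-z_n\|^2+\beta_n\|x_n-Sy_n\|^2. \tag{12}$$

Fix $\varepsilon>0$. We claim that there is an $N$ such that

$$r_n\ge\alpha_n(D^2-\varepsilon),\quad\forall n\ge N. \tag{13}$$

If not, restrict $n$ to an infinite set of indices on which $r_n<\alpha_n(D^2-\varepsilon)$. There $\alpha_n>0$, and the first term of (12) gives

$$(1-\alpha_n)\|u-z_n\|^2<D^2-\varepsilon. \tag{14}$$

Along these indices, therefore, $(z_n)$ is bounded and $y_n-z_n=\alpha_n(u-z_n)\to0$. Also $r_n\to0$, so by (4) the other two terms of (12) give the other two limits in (10). By Lemma 3, a subsequence of these $z_n$ converges weakly to some $w\in\Omega$. But then (14) yields $\|u-w\|^2\le D^2-\varepsilon$, whereas $D$ is the distance from $u$ to $\Omega$. This proves (13).

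By (11) and (13), $s_{n+1}-\varepsilon\le(1-\gamma_n)(s_n-\varepsilon)$ for all $n\ge N$. Since $\sum\gamma_n\ge(1-d)\sum\alpha_n=\infty$,

$$s_{n+1}-\varepsilon\le s_N\prod_{k=N}^{n}(1-\gamma_k)\longrightarrow0. \tag{15}$$

As $\varepsilon$ was arbitrary, $s_n\to0$. □

*Remark 4.* The table shows what has become of each part of the proof in [2]. Inserting the lemma of [4] into that proof would affect only the last two rows, and would replace them by a citation.

| Part of the proof in [2] | Counterpart here |
|---|---|
| Firm nonexpansiveness, averaged mappings, comparison of step sizes (Lemmas 2, 3(ii), 5) | Inequality (7) |
| Boundedness of the iterates (Lemma 7) | Not needed, because of (14) |
| The demiclosedness principle, quoted and applied twice (Lemmas 1, 8) | The two limits computed in Lemma 3 |
| Maingé's two cases, each using the variational characterization of $P_\Omega$ | Claim (13) |
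| Xu's lemma on real sequences, quoted (Lemma 4) | The product (15) |

The individual computations are classical in kind. Completing the square as in Lemma 1 is standard for inverse strongly monotone mappings. Lemma 3 uses the monotonicity method of Minty and Browder, and its second half is a standard proof of the demiclosedness principle in Hilbert space.

## 4. Applications

Because the proof compares the residuals directly with $\alpha_n$, it also allows $\lambda_n$ and $\beta_n$ to approach the ends of their ranges slowly.

**Corollary 5.** *Theorem 2 remains true if (4) is replaced by $\alpha_n\in[0,1]$, $\beta_n\in(0,1]$, $\lambda_n\in(0,2\nu)$, and*

$$\frac{\alpha_n}{\beta_n}\to0,\qquad\frac{\alpha_n}{\lambda_n^2(2\nu-\lambda_n)}\to0,\qquad\sum_{n=0}^\infty\alpha_n(1-\beta_n)=\infty. \tag{16}$$

*Proof.* Beyond the ranges of the parameters, (4) was used only to obtain $\alpha_n\to0$, $\sum\gamma_n=\infty$, and the first two limits in (10). Conditions (16) clearly give $\alpha_n\to0$ and $\sum\gamma_n=\infty$. At indices where $r_n<\alpha_n(D^2-\varepsilon)$, (12) gives

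$$(1-\alpha_n)\Bigl\|\frac{x_n-z_n}{\lambda_n}\Bigr\|^2\le\frac{2\nu D^2\alpha_n}{\lambda_n^2(2\nu-\lambda_n)},\qquad\|x_n-Sy_n\|^2\le\frac{D^2\alpha_n}{\beta_n},$$

and both bounds tend to zero. □

For example, (16) admits $\alpha_n=(n+1)^{-1}$, $\beta_n=(n+2)^{-1/2}$, and $\lambda_n=\nu(n+1)^{-1/3}$.

As in [2], the choice $A=0$ covers ordinary equilibrium problems, with $\nu>0$ arbitrary. The choice $F=0$ covers variational inequalities, for which we record the statement.

**Corollary 6.** *Let $A:C\to\mathcal H$ be $\nu$-inverse strongly monotone and $S:C\to C$ nonexpansive. Suppose that*

$$\Omega=\{p\in\mathrm{Fix}(S):\langle Ap,y-p\rangle\ge0\text{ for all }y\in C\}$$

*is nonempty. If the parameters satisfy (4), or more generally the conditions of Corollary 5, then for any $u,x_0\in C$ the iterates*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)S\bigl[\alpha_nu+(1-\alpha_n)P_C(x_n-\lambda_nAx_n)\bigr] \tag{17}$$

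*converge in norm to $P_\Omega u$.*

*Proof.* For $F=0$, inequality (6) characterizes $z=P_C(x-\lambda Ax)$. Hence (17) is (9), and Corollary 5 applies. □
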